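# Exact Confidence Regions of Noise-Independent Size for Stable Autoregressive Dynamics under Symmetric Noise of Nearly Exponential Range

Claude

*Autonomous unpublished manuscript*

**Abstract** *Sign-Perturbed Sums* (SPS) gives confidence regions with exact coverage under independent symmetric noise, but the published bounds on their size need moment or tail conditions. We remove these conditions for the autoregressive coefficients of stable open-loop ARX systems of known orders. We construct an SPS-type region with *exact* coverage that, for large sample size $n$ and with probability at least $1-\delta$, confines these coefficients to a ball of radius $C\sqrt{(d+\log(1/\delta))/n}$ in the Fisher metric of the Gaussian autoregression. Here $d$ is the number of parameters, $\delta$ is at most the non-coverage probability, and $C$ is an *absolute* constant. The noise magnitudes are restricted only in *range*: they, the inputs, the initial values and the parameters are at most $e^L$, and half of the magnitudes are at least $e^{-L}$. If the last autoregressive coefficient is nonzero, $L$ can be as large as $n/(\log n)^{O(1)}$. No method is uniformly consistent at $L=n\log n$, or at $L$ of order $\sqrt n\log^2 n$ if the noise is only conditionally symmetric. The construction is not computationally efficient.

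Keywords: system identification, confidence regions, finite sample results, nonstationary noise, heavy tails

## 1. INTRODUCTION

A confidence region for the parameters of a dynamical system should contain the true parameters with the stated probability, and it should be small. The classical theory (Ljung [1999]) delivers both properties, but only *asymptotically* and for well-behaved noise.

The SPS method of Csáji et al. [2012] settled the first requirement for ARX systems. Its coverage is exact for every sample size if the noise terms are independent and symmetric. They need no moments, and their intensity may change arbitrarily from one sample to the next. It is natural to ask whether data this irregular always contain enough information to make a region small.

The available answers assume much more. Carè et al. [2024] prove that SPS is consistent for ARX systems under an eighth moment condition, on a compact set of stable models. The non-asymptotic bounds of Szentpéteri and Csáji [2024] concern exogenous regressors and sub-Gaussian noise. Finite sample bounds for the least-squares (LS) estimate typically assume sub-Gaussian noise (Simchowitz et al. [2018]). For i.i.d. noise with $p>2$ moments, Yang and Shin [2026] obtain the rate $n^{-1/2+1/p}$ up to logarithms. Asymptotic theories cover bounded, piecewise continuous variance profiles (Xu and Phillips [2008], Zhu [2019]) and heavy tails (Ling [2005], She et al. [2025]), under regularity conditions on the noise.

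In this paper, we show that for the autoregressive coefficients of a stable system the *size* of an exact region can also be made independent of the noise distribution. The reason is that the noise excites the system as well as disturbing it. A large noise term spoils one equation and strengthens the following ones, so the noise can hide the dynamics only by growing at a nearly exponential rate.

Subject to a range condition that excludes such growth, and for large $n$, our region attains the stationary Gaussian rate up to an absolute constant. When the last autoregressive coefficient is nonzero, the admissible range is optimal up to logarithmic factors in the exponent.

The regenerated outputs and the ranking argument are due to Csáji et al. [2012], and the freedom to rank other statistics was emphasized by Kolumbán et al. [2015]. Maximizing a bounded score over directions comes from regression depth (Rousseeuw and Hubert [1999]), and the use of output ratios goes back to Hurwicz [1950]. The new elements are the statistic, a self-excitation inequality for arbitrary magnitudes, and the resulting size bound.

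We begin with first-order examples. We then present the general construction and its guarantees, followed by the lower bounds. All proofs are in the Appendix.

## 2. IDEAS AND INTRODUCTORY EXAMPLES

This section is informal, and the proofs do not rely on it. Consider

$$Y_t=-a^*Y_{t-1}+N_t,\qquad Y_0=0,\qquad N_t=\varepsilon_t\sigma_t,$$

where the $\varepsilon_t$ are i.i.d. random signs and the magnitudes $\sigma_t$ are unknown.

### 2.1 Failure of Least Squares

Take $a^*=0$, $\sigma_1=\sigma_2=n$, and $\sigma_t=1$ for $t>2$. For every realization of the signs,

$$|\hat a_{\rm LS}|=\frac{|\sum_t Y_tY_{t-1}|}{\sum_t Y_{t-1}^2}=\frac{n^2+O(n)}{2n^2+O(n)}\to\frac12 .$$

Hence no region that contains the LS estimate can shrink to $a^*$. In particular, the original SPS statistic has to be replaced.

### 2.2 Noise as Excitation

Keep $a^*=0$, and let the magnitudes be arbitrary numbers in $[e^{-L},e^L]$. The signal-to-noise ratio of equation $t$ is $y_t=\sigma_{t-1}/\sigma_t$. These ratios *telescope*:

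$$y_2y_3\cdots y_n=\sigma_1/\sigma_n\ge e^{-2L}.$$

If $L\ll n$, their geometric mean is at least about one, as it is for stationary noise. Most of the $y_t$ can nevertheless be small, for example if the magnitudes grow quickly and occasionally collapse. The information then sits in a few equations.

*A Scale-Free Score.* We therefore need a bounded score that is very sensitive to accurate equations. Let

$$\psi(r)\triangleq\operatorname{sign}(r)\sqrt{|r|/(1+|r|)} .$$

For $a=a^*+\eta$ with a small $\eta>0$, the prediction error divided by $Y_{t-1}$ is $\eta\pm1/y_t$. The mean of $\psi(\eta\pm1/y_t)$ is never negative, and it is of order $\eta\sqrt{y_t}$ when $1\le y_t\le1/\eta$. The accurate equations thus compensate for the inaccurate ones.

### 2.3 Very Large Ranges

Two difficulties arise when $L$ is close to $n$. First, a bounded score cannot collect the full value of one very deep collapse. Nonzero poles resolve this, since they spread the collapse over many equations.

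Second, in higher-order systems we must search over directions in parameter space, and a finely tuned direction may fit the signs over a long stretch of data. We therefore split the data into blocks and limit the influence of each block.

## 3. GENERAL ARX SYSTEMS

The data are generated by

$$Y_t=\varphi_t^T\theta^*+N_t,\qquad t=1,\dots,n,$$

$$\varphi_t\triangleq[-Y_{t-1},\dots,-Y_{t-n_a},U_{t-1},\dots,U_{t-n_b}]^T,\qquad \theta^*\triangleq[a_1^*,\dots,a^*_{n_a},b_1^*,\dots,b_{n_b}^*]^T,$$

where $n_a\ge1$, $n_b\ge0$ and $d\triangleq n_a+n_b$. The user chooses $L>0$, and we write $M\triangleq e^L$. We use three assumptions.

*Assumption 1.* The orders are known, and $\theta^*\in\mathcal P\triangleq[-M,M]^d$.

*Assumption 2.* Given the inputs and the initial outputs, the distribution of $(N_1,\dots,N_n)$ is invariant under changing the signs of any of its coordinates.

*Assumption 3.* $A^*(z)\triangleq1+\sum_j a_j^*z^j$ has no zeros in $|z|\le1$.

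Assumption 2 holds for independent symmetric noise that is independent of the inputs and initial outputs. Let $\mathcal G$ be the $\sigma$-algebra generated by the inputs, the initial outputs and the magnitudes $\sigma_t\triangleq|N_t|$. The *range event* $\mathcal R_L\in\mathcal G$ is the event that

- all inputs, initial outputs and noise terms are at most $M$ in absolute value, and
- $\sigma_t\ge1/M$ for at least $n/2$ values of $t$.

**Construction of the Confidence Regions:**

(1) Select integers $m>q>0$ and $B\ge1$. Split $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell\triangleq\lceil n/B\rceil$, the last one possibly shorter. Write $[x]_c$ for $x$ clipped to $[-c,c]$, and let

$$\gamma\triangleq\sqrt\ell\,B^{1/8},\qquad V\triangleq(M^{-8}\mathbb Z^d)\cap[-M^2,M^2]^d,$$

$$f(e,x)\triangleq\min\{1,M|x|\}\,\psi(e/x),\qquad f(e,0)\triangleq0 .$$

(2) Let $\alpha_{0,t}=1$. Draw i.i.d. random signs $\alpha_{i,t}$ for $1\le i<m$, and i.i.d. continuous tie-breakers $\xi_0,\dots,\xi_{m-1}$, independently of each other and of the data.

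(3) For $\theta\in\mathcal P$, compute $\hat N_t(\theta)\triangleq Y_t-\varphi_t^T\theta$. Drive the model $\theta$ from the observed initial conditions with the observed input and the noise $\alpha_{i,t}\hat N_t(\theta)$. Call the resulting regressors $\bar\varphi_t(\theta,\alpha_i)$. Note that $\bar\varphi_t(\theta,\alpha_0)=\varphi_t$.

(4) For $i=0,\dots,m-1$, compute

$$S_{i,j}(\theta,v)\triangleq\sum_{t\in I_j}f\big(\alpha_{i,t}\hat N_t(\theta),\,v^T\bar\varphi_t(\theta,\alpha_i)\big),$$

$$Z_i(\theta)\triangleq\max_{v\in V}\ \max\Big\{\sum_j[S_{i,j}(\theta,v)]_\gamma,\ \ \frac1{\sqrt L}\sum_jS_{i,j}(\theta,v)\Big\}.\tag{1}$$

(5) Let $\Theta_m^q$ be the set of $\theta\in\mathcal P$ for which at least $q$ of the pairs $(Z_i(\theta),\xi_i)$ are lexicographically larger than $(Z_0(\theta),\xi_0)$.

The first property is inherited from SPS.

**Theorem 1.** Under Assumptions 1 and 2, $\mathbb P(\theta^*\in\Theta_m^q)=1-q/m$.

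To measure the size of the region, associate with $v\in\mathbb R^d$ the power series and the seminorm

$$h(v)=\sum_{k\ge1}h_k(v)z^k\triangleq-\frac{v_1z+\dots+v_{n_a}z^{n_a}}{A^*(z)},\qquad\|v\|_*^2\triangleq\sum_kh_k^2(v).$$

This is a norm on the autoregressive coordinates. Its matrix is the Fisher information per sample of the stationary Gaussian autoregression. With $N_t\triangleq0$ for $t\le0$, we have

$$v^T\varphi_t=\mu_t(v)+\sum_{k\ge1}h_k(v)N_{t-k},\tag{2}$$

where $\mu_t(v)$ is the value that $v^T\varphi_t$ would take without noise.

For a power series $w$, let $\|w\|_\tau\triangleq\sum_k|w_k|e^{k/\tau}$. By Assumption 3, we can fix $\tau\ge\max\{n_a,2\}$ such that

$$1+\sum_j|a_j^*|\le\tau,\qquad\|1/A^*\|_\tau\le\tau .$$

Finally, let $\Lambda\triangleq\min\{L,\log(1/|a_{n_a}^*|)\}$ and $s_t\triangleq\max\{\sigma_t,1/M\}$. Our main result is the following.

**Theorem 2.** There are absolute constants $C_0$ and $C$ with the following property. Let Assumptions 1–3 hold, and let $n\ge3$, $\delta\in(0,q/m]$ and $\beta\in(0,1]$. Put

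$$D\triangleq d+\log(1/\delta),\qquad\kappa\triangleq D\,\tau\,(1+\Lambda)\,\beta^{-1}\log n,$$

and suppose that

$$\log n\le L\le n/B^2,\qquad B\ge\kappa^{C_0},\qquad q\ge n^2.\tag{3}$$

Then, on $\mathcal R_L$, with conditional probability at least $1-\delta$ given $\mathcal G$, every $\theta\in\Theta_m^q$ satisfies

$$\|\theta-\theta^*\|_*\le C\sqrt{D/n},\tag{4}$$

$$|\mu_t(\theta-\theta^*)|\le\frac C\beta\sqrt{D/n}\;s_t\quad\text{for all but at most $\beta n$ values of $t$}.\tag{5}$$

**Corollary 1.** Let $B=\lceil(\log n)^{2C_0}\rceil$, $L=n/B^2$ and $q\ge n^2$. Fix $\delta\le q/m$ and a stable system with $a^*_{n_a}\ne0$. There is an $n_0$, depending only on the system and on $\delta$, such that the guarantee (4) holds on $\mathcal R_L$ for all $n\ge n_0$ and every noise satisfying Assumption 2.

Indeed, with $\beta=1$ we have $\kappa\le\log^2n$ for large $n$. If $a^*_{n_a}=0$, the same conclusion holds with $B=\lfloor n^{1/3}\rfloor$ and the smaller range $L=n^{1/(4C_0)}$.

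*Remarks.* For a pure autoregression, the classical ellipsoid has squared $\|\cdot\|_*$-radius approximately equal to a $\chi^2(d)$ quantile divided by $n$. Thus (4) loses only an absolute factor, and it does so conditionally on *every* sequence of magnitudes in $\mathcal R_L$. The model set $\mathcal P$ contains unstable models, and the theorem shows that they are excluded too.

For example, take any i.i.d. symmetric noise with $\mathbb P(N_t=0)<1/2$ and $\mathbb E(\log^+|N_t|)^{1+\epsilon}<\infty$ for some $\epsilon>0$. Multiply it by any deterministic profile with values between $\exp(-n^{0.99})$ and $\exp(n^{0.99})$. For bounded inputs and initial values, the event $\mathcal R_L$ of Corollary 1 then has probability tending to one.

The input coefficients cannot have a noise-independent accuracy, because the input may be small compared with the noise. They are covered by (5). Suppose that, for each unit vector $v$, we have $|\mu_t(v)|\ge\varrho s_t$ at more than $\beta n$ instants. Then $\|\theta-\theta^*\|_2\le C\sqrt{D/n}/(\beta\varrho)$, whatever the noise does within $\mathcal R_L$ at the other instants.

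## 4. LIMITS OF IDENTIFICATION

The next result applies to all methods. A nonempty confidence region yields an estimator by selecting one of its points, so it suffices to consider estimators.

**Theorem 3.**

(a) Let $\theta^*$ satisfy Assumption 3, let the inputs and initial outputs be zero, and let the $N_t$ be independent centered Gaussian variables with standard deviations $r^t$, where $r\ge1$. Let

$$0<\rho\le\tfrac1{200}\min\big\{r\sqrt{n_a/n},\ \tau^{-3}\big\}.$$

For every estimator $\hat\theta$, there is a stable $\theta$ with $\|\theta-\theta^*\|_*\le32\rho$ and $\mathbb P_\theta(\|\hat\theta-\theta\|_*\ge\rho)\ge1/2$.

(b) For each $n\ge3$, the systems $Y_t=\frac12Y_{t-1}+N_t$ and $Y_t=-\frac12Y_{t-1}+N_t$, with $Y_0=0$, can be driven by noises that are conditionally symmetric given the past, in such a way that the two laws of $(Y_1,\dots,Y_n)$ are within $0.1$ in total variation. Under both laws, $\mathcal R_L$ has probability at least $1-1/n$ for $L=C\sqrt n\log^2n$, where $C$ is absolute.

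*Remarks.* Part (a) with $r=1$ shows that (4) has the optimal order in $n$ and $d$ when $n_b=O(n_a)$.

The noise in (a) satisfies $\mathcal R_L$ with $L=n\log r+\log n$, with probability tending to one. Thus no bound like (4) is possible if $L/n\to\infty$. Taking $r=\sqrt n$ shows that even uniform consistency is impossible at $L=n\log n$.

Part (b) shows that Corollary 1 cannot follow from martingale symmetry alone. It is essential that later magnitudes do not react to earlier signs.

## 5. CONCLUDING REMARKS

For stable ARX systems with a nonzero last autoregressive coefficient, the sign symmetry that gives SPS its exact coverage also gives the parametric rate for the autoregressive coefficients, with an absolute constant. This holds for large $n$ and logarithmic ranges up to $n/(\log n)^{O(1)}$, and it fails at $n\log n$.

The result describes what is statistically possible, and it is not yet a practical algorithm. The constants are large, and the maximum in (1) runs over $e^{O(dL)}$ directions, which is $n^{O(d)}$ for polynomial ranges. We have not treated efficient computation, poles on the unit circle, or the full range when $a^*_{n_a}=0$.

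## APPENDIX

### Proof of Theorem 1

Condition on $\mathcal G$. By Assumption 2, we may write $N_t=\varepsilon_t\sigma_t$ with i.i.d. random signs $\varepsilon_t$, adding independent signs where $\sigma_t=0$. Each $Z_i(\theta^*)$ is the same function of the vector $(\alpha_{i,t}\varepsilon_t)_{t=1}^n$, and these $m$ vectors are i.i.d. The pairs $(Z_i(\theta^*),\xi_i)$ are therefore i.i.d. and almost surely distinct. Hence the number of pairs exceeding the one with index $0$ is uniform on $\{0,\dots,m-1\}$. $\square$

### Conventions and Elementary Bounds

Until the end of the proof of Theorem 2, we assume its hypotheses and condition on $\mathcal G$, on the event $\mathcal R_L$. An event is called *likely* if its probability is at least $1-\delta/20$.

The letter $C$ denotes absolute constants that may change from line to line. The constant $C_0$ is chosen last. Since $\kappa\ge2$, each fixed positive power of $B$ then dominates each fixed multiple of a fixed power of $\kappa$. We use this without further comment, together with

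$$M\ge n\ge B^2,\qquad BL\le\ell\le2n/B .$$

Let $v_a$ denote the first $n_a$ coordinates of $v$. Young's inequality gives $\|v_a\|_2\le\tau\|v\|_*$ and $\|v\|_*\le\tau\|v_a\|_2$. The norm $\|\cdot\|_\tau$ is submultiplicative, so

$$\|h(v)\|_\tau\le e\tau\|v_a\|_1\le3\tau^3\|v\|_* .\tag{6}$$

The autoregressive polynomial of a model $\theta$ is $A_\theta=A^*\cdot(1+h(\theta^*-\theta))$. Therefore

$$\|\theta-\theta^*\|_*\le1/(6\tau^3)\quad\Longrightarrow\quad\|1/A_\theta\|_\tau\le2\tau .\tag{7}$$

With or without the noise, the outputs are bounded by $\tau(dM^2+\tau M+M)\le M^3$. Hence $\|\varphi_t\|_\infty\le M^3$, and $|\hat N_t(\theta)|\le M^5$ on $\mathcal P$.

Let $\tilde\varphi_t$ be $\varphi_t$ with the contributions of $N_s$, $s<t-\ell$, deleted. Since $e^{-\ell/\tau}\le M^{-B/\tau}$, (2) and (6) give

$$|v^T(\varphi_t-\tilde\varphi_t)|\le M^{-8},\qquad v\in V.\tag{8}$$

Finally, $\log|V|\le CdL$. Suppose that $c_t(v)\in[-1,1]$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. By Azuma's inequality and a union bound, it is likely that

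$$\max_{v\in V}\Big|\sum_t\varepsilon_tc_t(v)\Big|\le C\sqrt{nLD}.\tag{9}$$

### The Score

Call a function $\mathbb R\to[-1,1]$ *regular* if its total variation is at most $4$. Define

$$K\triangleq B^{1/16},\qquad G(y)\triangleq\min\{\sqrt y,K\}\,\mathbb 1\{y\ge1\}.$$

**Lemma 1.** The function $f$ is odd in $e$, each $f(e,\cdot)$ is regular, and

$$|f(e,x)-f(e',x')|\le\sqrt{2M|e-e'|}+2M|x-x'| .\tag{10}$$

For each $\eta\in(0,B^{-1/8}]$, there are regular functions $g_t$, not depending on the signs, such that

$$f(N_t+\eta x,x)\ge\varepsilon_tg_t(x)+\tfrac\eta{15}G(|x|/s_t),\qquad x\in\mathbb R.\tag{11}$$

*Proof.* We have $f(e,x)=\operatorname{sign}(e)\,[Mx]_1\sqrt{|e|/(|e|+|x|)}$. On each half-line in $x$, this is, up to sign, a product of two monotone functions with values in $[0,1]$. So it is regular. It is continuous in $x$, with derivative at most $2M$ in absolute value. Moreover, $|\psi(r)-\psi(r')|\le\sqrt{2|r-r'|}$ and $\min\{1,M|x|\}\le\sqrt{M|x|}$. This proves (10).

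For $x\neq0$, put $r=\sigma_t/|x|$. The left side of (11) equals

$$\varepsilon_t[Mx]_1\frac{\psi(r+\eta)+\psi(r-\eta)}2+\min\{1,M|x|\}\frac{\psi(r+\eta)-\psi(r-\eta)}2 .$$

The coefficient of $\varepsilon_t$ defines $g_t(x)$, with $g_t(0)=0$. It is regular for the same reason as $f(e,\cdot)$. The second term is nonnegative.

The derivative $\psi'(u)=\frac12|u|^{-1/2}(1+|u|)^{-3/2}$ decreases in $|u|$. If $|x|\ge s_t$, then $M|x|\ge1$ and $r\le s_t/|x|\le1$. The second term is then at least

$$\eta\psi'(r+\eta)\ge\tfrac\eta{15}\min\{r^{-1/2},\eta^{-1/2}\}\ge\tfrac\eta{15}G(|x|/s_t).\qquad\square$$

### Self-Excitation Lemma

Define $J(v)\triangleq\sum_t\mathbb E\,G(|v^T\tilde\varphi_t|/s_t)$.

**Lemma 2.** For every $v\in\mathbb R^d$,

(a) $J(v)\ge\frac3{16}\,\#\{t:|\mu_t(v)|\ge2s_t\}$;

(b) if $\|v\|_*\ge8$, then $J(v)\ge n/110$.

*Proof.* Let $\nu_t^2(v)=\sum_{k\le\ell}h_k^2(v)\sigma_{t-k}^2$. The variable $x=v^T\tilde\varphi_t$ is a constant plus a weighted sum of random signs. Hence $\mathbb Ex^2=\mu_t^2+\nu_t^2$ and $\mathbb Ex^4\le3(\mathbb Ex^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(x^2\ge\mathbb Ex^2/4)\ge3/16$. Since $G$ is nondecreasing,

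$$J(v)\ge\frac3{16}\sum_tG\Big(\frac{\sqrt{\mu_t^2+\nu_t^2}}{2s_t}\Big).$$

This proves (a). By scaling, (b) reduces to the following deterministic statement: if $\|v\|_*=1$ and $y_t\triangleq\nu_t(v)/s_t$, then

$$\sum_tG(4y_t)\ge n/20 .\tag{12}$$

Let $\mathcal S=\{t:y_t>K^2\}$. If $|\mathcal S|\ge n/K$, then (12) is immediate, so assume that $|\mathcal S|<n/K$.

Write $h_k=h_k(v)$ and $\lambda_t=\log(Ms_t)\in[0,2L]$. For $t\notin\mathcal S$ and $1\le i\le\min\{\ell,t-1\}$ with $h_i\neq0$,

$$\lambda_t\ge\lambda_{t-i}-\log(K^2/|h_i|).\tag{13}$$

If $\sigma_{t-i}\ge1/M$, this follows from $|h_i|\sigma_{t-i}\le K^2s_t$. Otherwise $\lambda_{t-i}=0$, and it follows from $|h_i|\le1$.

Let $k_0=\lceil\tau\log(6\tau^3)\rceil$. By (6), $\sum_{k>k_0}h_k^2\le1/4$. Hence the set $\mathcal K=\{k\le k_0:h_k^2\ge1/(4k_0)\}$ satisfies

$$\sum_{k\in\mathcal K}h_k^2\ge1/2.$$

In Steps 1 and 2, we fix $k\in\mathcal K$ and put $H=\log(K^2/|h_k|)+n_a+2k\Lambda$.

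*Step 1: the magnitudes rarely collapse quickly.* Call $t$ *clean* if none of $t,t-k,\dots,t-(n_a-1)k$ belongs to $\mathcal S$. At most $n_an/K$ instants are not clean. We claim that a clean $t$ satisfies

$$\lambda_t\ge\lambda_{t-jk}-jH\qquad\text{whenever }j\ge1,\ t-jk\ge1.\tag{14}$$

This is trivial if $jH\ge2L$. We may therefore assume that $\Lambda=\log(1/|a^*_{n_a}|)<L$ and $j<2L$. In particular, $jk\le\ell$.

Let $F$ be the companion matrix of $A^*$. There are vectors $u,u'$ with $h_i=u^TF^{i-1}u'$ for all $i\ge1$. By the Cayley–Hamilton theorem for $F^k$, the sequence $(h_{ik})_{i\ge1}$ satisfies a linear recurrence of order $n_a$. The eigenvalues of $F^k$ lie in the unit disc, so the absolute values of the coefficients sum to at most $2^{n_a}$. The coefficient of the earliest term has modulus $|\det F^k|=e^{-k\Lambda}$.

Consequently, each term is followed within $n_a$ places by a term whose modulus is at least $e^{-(n_a+k\Lambda)}$ times as large. Iterating from $h_k$, we find an $i\ge1$ such that

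$$j-n_a<i\le j,\qquad|h_{ik}|\ge|h_k|e^{-j(n_a+k\Lambda)}.$$

Apply (13) with lag $ik$ at time $t-(j-i)k$. Then apply it $j-i$ times with lag $k$, to arrive at time $t$. All these times are outside $\mathcal S$, because $t$ is clean. The total loss is at most

$$(1+j-i)\log(K^2/|h_k|)+j(n_a+k\Lambda)\le jH,$$

which proves (14).

*Step 2: telescoping.* Define the envelope

$$E_t=\max\{\lambda_{t-jk}-jH:\ j\ge0,\ t-jk\ge1\}\in[0,2L].$$

It satisfies $E_{t-k}-E_t\le H$ and $\sum_{t>k}(E_{t-k}-E_t)\ge-2Lk$. By (14), $E_t=\lambda_t$ at clean instants.

Let $T$ be the set of $t>k$ for which both $t$ and $t-k$ are clean. At most $2n_an/K$ instants $t>k$ lie outside $T$, so

$$\sum_{t\in T}(\lambda_{t-k}-\lambda_t)\ge-2Lk-2n_aHn/K .$$

We also have

$$\log(1+\sigma_{t-k}^2/s_t^2)\ge\lambda_{t-k}-\lambda_t+(\log2)\,\mathbb 1\{\sigma_{t-k}\ge1/M\}.$$

When the indicator is one, this is the inequality $1+y^2\ge2y$. Otherwise the right side is nonpositive. On $\mathcal R_L$, the indicator is one for at least $n/2-k-2n_an/K$ elements of $T$. Since $T$ is disjoint from $\mathcal S$,

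$$\sum_{t\notin\mathcal S}\log\Big(1+\frac{\sigma_{t-k}^2}{s_t^2}\Big)\ge\frac{\log2}2\,n-(2L+1)k-\frac{2n_a(H+1)}K\,n\ge\frac n3 .\tag{15}$$

The last inequality uses $L\le n/B^2$, $k\le\kappa^C$ and $H\le2\log K+\kappa^C$.

*Step 3: averaging over the lags.* By concavity of $u\mapsto\log(1+u)$ and by (15),

$$\sum_{t\notin\mathcal S}\log(1+y_t^2)\ge\sum_{k\in\mathcal K}h_k^2\sum_{t\notin\mathcal S}\log\Big(1+\frac{\sigma_{t-k}^2}{s_t^2}\Big)\ge\frac n6 .$$

For $y<1/4$, we have $\log(1+y^2)\le1/16$. For $1/4\le y\le K^2$, we have $\log(1+y^2)\le2\sqrt y\le2G(4y)$. Thus $2\sum_tG(4y_t)\ge n/6-n/16$, which gives (12). $\square$

### Uniform Deviation Lemma

The next lemma removes the factor $\sqrt L$ from (9). Its proof combines chaining with the double-sample argument for ε-nets (Haussler and Welzl [1987]).

We use one standard fact (van der Vaart and Wellner [1996], Theorem 2.6.7). Consider a class of $[0,1]$-valued functions whose subgraphs have VC dimension at most $k$, where $k\ge1$. For every probability measure and every $\epsilon\in(0,1]$, the class contains an $L^2$ $\epsilon$-net of size at most $(2/\epsilon)^{Ck}$.

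**Lemma 3.** Let $z_t\in\mathbb R^d$ be a function of the signs $\varepsilon_s$, $t-\ell\le s<t$, and let $g_t,p_t$ be deterministic regular functions. Put

$$X_t(v)=\varepsilon_tg_t(v^Tz_t)+\ell^{-1/2}p_t(v^Tz_t),\qquad W_j(v)=\Big[\sum_{t\in I_j}X_t(v)\Big]_\gamma .$$

Then it is likely that

$$\max_{v\in V}\Big|\sum_jW_j(v)-\sum_t\mathbb EX_t(v)\Big|\le C\sqrt{nD}.$$

*Proof.* The terms $\ell^{-1/2}p_t$ contribute at most $\sqrt\ell\le\gamma/2$ to a block sum. By Azuma's inequality, for fixed $v$ a given block is clipped with probability at most $2\exp(-B^{1/4}/8)\le1/n$. Hence $|\sum_j\mathbb EW_j(v)-\sum_t\mathbb EX_t(v)|\le2$.

Block $j$ involves only the signs in $I_{j-1}\cup I_j$, so blocks of the same parity are independent. It therefore suffices to bound $\sum_j(W_j-\mathbb EW_j)$ over one parity class, with failure probability $\delta/40$. From now on, $j$ runs over that class.

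*Step 1: nets.* Let $w_t(x)$ be one eighth of the sum of the variations of $g_t$ and $p_t$ on $(-\infty,x]$, rounded down to a multiple of $1/n$. This function is nondecreasing, takes values in $[0,1]$, and satisfies

$$|g_t(x)-g_t(x')|+|p_t(x)-p_t(x')|\le8|w_t(x)-w_t(x')|+8/n .\tag{16}$$

Define

$$\operatorname{dist}^2(v,v')=\frac1n\sum_t\mathbb E\big(w_t(v^Tz_t)-w_t(v'^Tz_t)\big)^2 .$$

Clipping is 1-Lipschitz. We use orthogonality for the terms containing $\varepsilon_t$ and the Cauchy–Schwarz inequality for the others, and obtain

$$\sum_j\mathbb E(W_j(v)-W_j(v'))^2\le Cn\big(\operatorname{dist}^2(v,v')+n^{-2}\big),\qquad\sum_j\mathbb EW_j^2(v)\le4n .\tag{17}$$

For fixed $(t,z,y)$, the set $\{v:y<w_t(v^Tz)\}$ is a half-space, the empty set or the whole space. So the subgraphs of the functions $(t,z)\mapsto w_t(v^Tz)$ have VC dimension at most $Cd$.

It follows that $V$ contains $2^{-i}$-nets for $\operatorname{dist}$ of size at most $e^{Cdi}$, with a single point for $i=0$. Let $\pi_iv$ be a nearest point to $v$ in the $i$th net. Put $i_*=\lceil2\log_2n\rceil$ and $\pi=\pi_{i_*}$. These maps are deterministic.

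*Step 2: chaining.* There are at most $e^{Cdi}$ pairs $(\pi_iv,\pi_{i-1}v)$, and each is at distance at most $3\cdot2^{-i}$. We apply Bernstein's inequality, (17) and a union bound. Except with probability $2^{-i}\delta/200$, the centered sums of the two members of every such pair differ by at most

$$C\sqrt{n(4^{-i}+n^{-2})Di}+C\gamma Di .$$

The single point at level $0$ is treated in the same way. Summing over $i\le i_*$, we have, except with probability $\delta/100$,

$$\max_v\Big|\sum_j\big(W_j(\pi v)-\mathbb EW_j(\pi v)\big)\Big|\le C\sqrt{nD}+C\gamma D\log^2n .\tag{18}$$

*Step 3: the remainder.* Say that $v$ *splits* block $j$ if $w_t(v^Tz_t)\ne w_t((\pi v)^Tz_t)$ for some $t\in I_j$. Distinct values of $w_t$ differ by at least $1/n$. Hence a fixed $v$ splits some block with probability at most $n^3\operatorname{dist}^2(v,\pi v)\le1/n\le1/2$.

Let $P_k$ be the probability that some $v$ splits at least $k$ blocks. Take an independent copy of the blocks. With probability at least $P_k/2$, some $v$ splits at least $k$ original blocks and no copied block.

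Given both samples, all the values $w_t(v^Tz_t)$ are determined by the position of $v$ relative to at most $2n^2$ hyperplanes. There are at most $(4n^2+1)^d$ such positions, and the same holds for $\pi v$. So at most $n^{Cd}$ splitting patterns occur.

Now exchange each block with its copy, independently and with probability $1/2$. This preserves the joint distribution. A fixed pattern ends up with at least $k$ split originals and no split copy with probability at most $2^{-k}$. Therefore $P_k\le2n^{Cd}2^{-k}$, which is at most $\delta/100$ for some $k\le CD\log n$.

Outside this event, (16) gives, for all $v$,

$$\sum_j|W_j(v)-W_j(\pi v)|\le8+C\gamma D\log n.$$

By (17), we also have $\sum_j\mathbb E|W_j(v)-W_j(\pi v)|\le C$. The lemma follows from these two bounds and (18), because $\gamma D\log^2n\le\sqrt{2n}\,B^{-3/8}D\log^2n\le\sqrt n$. $\square$

### The Perturbed Sums

Let $\mathcal P_0\triangleq\{\theta\in\mathcal P:\|\theta-\theta^*\|_*\le9B^{-1/8}\}$.

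**Lemma 4.** With probability at least $1-\delta/10$,

$$Z_0(\theta)\le2\sqrt n\,B^{5/8}\ \text{ on }\Theta_m^q,\qquad Z_0(\theta)\le C\sqrt{nD}\ \text{ on }\Theta_m^q\cap\mathcal P_0 .$$

*Proof.* Condition on the data, and fix $\theta\in\mathcal P$ and $i\ge1$. The regressor $\bar\varphi_t(\theta,\alpha_i)$ depends only on $\alpha_{i,1},\dots,\alpha_{i,t-1}$, and $f$ is odd in its first argument. By (9), applied to these signs, it is likely that the second expression in (1) is at most $C\sqrt{nD}$ for all $v$. The first expression is always at most $B\gamma\le\sqrt{2n}\,B^{5/8}$.

Suppose next that $\theta\in\mathcal P_0$, so that (7) applies. Delete from $\bar\varphi_t(\theta,\alpha_i)$ the contributions of the perturbed prediction errors that are more than $\ell$ steps old. As in (8), this changes $v^T\bar\varphi_t$ by at most $M^{-8}$. By (10), it changes each summand by at most $1/n$. Lemma 3, with $g_t=f(\hat N_t(\theta),\cdot)$ and $p_t=0$, then shows it to be likely that the first expression in (1) is also at most $C\sqrt{nD}$ for all $v$.

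Thus, for each fixed $\theta$, the variable $Z_i(\theta)$ exceeds the relevant threshold, $\sqrt{2n}\,B^{5/8}$ or $C\sqrt{nD}$, with probability at most $\delta/10$. These events are independent over $i$. Since $\delta\le q/m$, the probability that at least $q$ of them occur is at most

$$\binom{m-1}q\Big(\frac\delta{10}\Big)^q\le\Big(\frac{em\delta}{10q}\Big)^q\le e^{-q}\le e^{-n^2}.$$

It remains to make this uniform in $\theta$. The prediction errors and the regenerated outputs are polynomials in $\theta$. By induction on $t$, their values and gradients on $\mathcal P$ are bounded by $M^{Cn}$, for all sign sequences. By (10), each of $\mathcal P$ and $\mathcal P_0$ therefore contains a finite net such that replacing $\theta$ by a nearest net point changes every $Z_i$ by at most $1$. These nets can be taken of size at most $e^{CdnL}\le e^{n^2/2}$.

A union bound over the nets has failure probability at most $2e^{-n^2/2}\le\delta/10$. Outside this event, for every $\theta$, fewer than $q$ of the $Z_i(\theta)$, $i\geq1$, exceed the relevant threshold plus $1$. If $\theta\in\Theta_m^q$, then at least $q$ of them are no smaller than $Z_0(\theta)$. Both claims follow. $\square$

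### Proof of Theorem 2

Fix $\eta\in[n^{-1/2},B^{-1/8}]$. For $\theta\in\mathcal P$, the vector $(\theta^*-\theta)/\eta$ lies in $[-M^2,M^2]^d$. Let $v\in V$ be within $M^{-8}$ of it in every coordinate. Then

$$\|\theta-\theta^*\|_*\le\eta(\|v\|_*+1),\qquad|\mu_t(\theta-\theta^*)|\le\eta(|\mu_t(v)|+s_t).\tag{19}$$

Put $x_t=v^T\tilde\varphi_t$. Since $\hat N_t(\theta)=N_t+(\theta^*-\theta)^T\varphi_t$, the bound (8) gives $|\hat N_t(\theta)-N_t-\eta x_t|\le M^{-4}$. By Lemma 1,

$$f(\hat N_t(\theta),v^T\varphi_t)\ge\varepsilon_tg_t(x_t)+\tfrac\eta{15}G(|x_t|/s_t)-1/n .\tag{20}$$

The right side depends on $\theta$ only through $v$. Bounds that are uniform over $V$ are therefore uniform over $\mathcal P$. We work on the event of Lemma 4.

*Step 1: distant models are excluded.* Take $\eta=B^{-1/8}$. If $\theta\notin\mathcal P_0$, then $\|v\|_*\ge8$ by (19), and $J(v)\ge n/110$ by Lemma 2.

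Apply Lemma 3 with $z_t=\tilde\varphi_t$, with the first function equal to zero, and with $p_t(x)=G(|x|/s_t)/K$. No clipping occurs in this case. It is therefore likely that, for all $v\in V$,

$$\sum_tG(|x_t|/s_t)\ge J(v)-CK\sqrt{\ell nD}\ge J(v)-n/220 .$$

Sum (20) over $t$, apply (9), and use the second expression in (1). Since $n/\sqrt L\ge B\sqrt n$, every $\theta\in\mathcal P\setminus\mathcal P_0$ satisfies

$$Z_0(\theta)\ge\frac{\eta n}{3300\sqrt L}-C\sqrt{nD}\ge\frac{\sqrt n\,B^{7/8}}{3300}-C\sqrt{nD}>2\sqrt n\,B^{5/8}.$$

By Lemma 4, $\Theta_m^q\subseteq\mathcal P_0$.

*Step 2: nearby models.* For $\beta'\in\{1,\beta\}$, take $\eta=(C_1/\beta')\sqrt{D/n}$, where the absolute constant $C_1\ge1$ is fixed below. By (3), we have $\eta\le B^{-1/8}$ and $\eta K\sqrt\ell\le1$. The functions

$$p_t(x)=\sqrt\ell\,\tfrac\eta{15}\,G(|x|/s_t)$$

are therefore regular. Apply Lemma 3 with these functions and the $g_t$ of (20). Clipping is monotone and 1-Lipschitz, so it is likely that, for all $\theta\in\mathcal P$,

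$$Z_0(\theta)\ge\tfrac\eta{15}J(v)-C\sqrt{nD}.$$

For $\theta\in\Theta_m^q\subseteq\mathcal P_0$, Lemma 4 now gives $J(v)\le C\beta'n/C_1$, where $C$ does not depend on $C_1$. Choose $C_1$ so that this bound is less than $\beta'n/110$.

With $\beta'=1$, Lemma 2(b) yields $\|v\|_*<8$, and (19) proves (4). With $\beta'=\beta$, Lemma 2(a) shows that $|\mu_t(v)|\ge2s_t$ for at most $\beta n$ instants, and (19) proves (5).

We used the event of Lemma 4 and four likely events. The total failure probability is less than $\delta$. $\square$

### Proof of Theorem 3

(a) We vary only the autoregressive coordinates. By comparing volumes, the $\|\cdot\|_*$-ball of radius $32\rho$ around $\theta^*$ contains at least $16^{n_a}$ points $\theta_j$ at mutual distances at least $2\rho$.

By (6), the series $h=h(\theta^*-\theta_j)$ satisfies $\|h\|_\tau\le1/2$, so $\theta_j$ is stable. Under $\theta_j$, the filter from the noise to $(\theta^*-\theta_j)^T\varphi_t$ is $h/(1+h)$. It is strictly causal, and its impulse response has Euclidean norm at most $64\rho$. Hence

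$$\mathrm{KL}(\mathbb P_{\theta_j}\|\mathbb P_{\theta^*})=\sum_t\frac{\mathbb E_{\theta_j}\big((\theta^*-\theta_j)^T\varphi_t\big)^2}{2r^{2t}}\le\frac{n(64\rho)^2}{2r^2}\le0.06\,n_a .$$

The events $\{\|\hat\theta-\theta_j\|_*<\rho\}$ are disjoint, so one of them has $\mathbb P_{\theta^*}$-probability at most $16^{-n_a}$. Suppose that its $\mathbb P_{\theta_j}$-probability were at least $1/2$. The data processing inequality would then give

$$\mathrm{KL}(\mathbb P_{\theta_j}\|\mathbb P_{\theta^*})\ge\tfrac12n_a\log16-\log2\ge n_a\log2,$$

which is a contradiction.

(b) Let $k=\lceil20\sqrt n\rceil$, and let $Q_t$ be i.i.d. with

$$\mathbb P(Q_t=j)=\omega_j\triangleq\frac2{2k+1}\sin^2\frac{\pi j}{2k+1},\qquad j=1,\dots,2k .$$

This distribution is symmetric about $k+\frac12$. If $Y_{t-1}=0$, let $N_t$ be a fresh random sign. Otherwise, let $N_t=(Q_t-k-\frac12)Y_{t-1}$. The noise is conditionally symmetric in both systems.

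When $Y_{t-1}\ne0$, the ratio $Y_t/Y_{t-1}$ equals $Q_t-k$ in the first system and $Q_t-k-1$ in the second. The outputs are therefore integers, and $|N_t|\ge1/2$ for all $t$.

The ratio is at most $k$ in modulus, and it vanishes with probability at least $1/(2k+1)$. By a union bound, with probability at least $1-1/n$ all runs of nonzero outputs have length at most $Ck\log n$. In that case $\max_t\log|N_t|\le C\sqrt n\log^2n$, so $\mathcal R_L$ holds.

From any nonzero state, the Hellinger affinity of the two transition laws is

$$\sum_{j=1}^{2k-1}\sqrt{\omega_j\omega_{j+1}}=\cos\frac{\pi}{2k+1},$$

and from the zero state it is $1$. The affinity $\mathcal A$ of the two trajectory laws is therefore at least $\cos^n(\pi/(2k+1))\ge1-\pi^2/3200$. Their total variation distance is at most $\sqrt{1-\mathcal A^2}<0.1$. $\square$
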